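# Scheduling with Release Dates on Replicated Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling of $n$ jobs with release dates on unrelated machines, when there are at least $m \ge 2$ machines of each type. For the total weighted completion time, we show that the worst-case ratio of the time-indexed linear programming relaxation is $1+\Theta(\log m/m)$ as $m$ grows. The upper bound holds for any number of jobs and machine types, and a deterministic polynomial-time algorithm attains it. For every sufficiently large $m$, it is NP-hard to improve the error term by more than a constant factor. Both lower bounds use release dates that depend on the machine type.

Our rounding method also applies to arbitrary job costs. It turns any solution of the relaxation into a schedule of no greater cost that uses $O(\log n)$ extra machines of each type. This gives a polynomial-time algorithm for machine minimization with additive error $O(\log n)$. When the admissible intervals of the jobs are listed explicitly, this order is best possible unless P = NP.

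**Keywords:** approximation algorithm, LP relaxation, scheduling, iterated rounding, hardness of approximation

**AMS subject classification:** 90C27, 90B35, 68W25, 68Q17

## 1 Introduction

Our subject is the following scheduling problem. There are $n$ jobs and any number of machine *types*. Type $i$ consists of $m_i$ identical machines, and we write $m := \min_i m_i$. On a machine of type $i$, job $j$ is available from time $r_{ij} \ge 0$ and must run for $p_{ij} > 0$ consecutive time units. These data are integers, except that $p_{ij} = \infty$ may exclude some types for a job. A machine runs one job at a time. Given weights $w_j \ge 0$, we seek a schedule whose completion times $C_j$ minimize $\sum_j w_j C_j$. With no condition on $m$ this is the problem $\mathrm{R}\,|\,r_{ij}\,|\sum w_jC_j$, and with a single type it is $\mathrm{P}\,|\,r_j\,|\sum w_jC_j$.

Two standard lower bounds for such problems go back to Dyer and Wolsey [9]. The variables of the *preemptive* time-indexed relaxation record whether a job is in process at a given time. Those of the stronger *non-preemptive* time-indexed relaxation, which we call $(X)$, record whether it starts at that time. Formulation $(X)$ is widely used in exact methods; see [18, 24]. The *worst-case ratio* of a relaxation is the supremum, over all instances, of the optimal value divided by the LP value. Goemans, Queyranne, Schulz, Skutella and Wang [12] proved that on one machine the ratio of the preemptive relaxation lies between $e/(e-1)$ and 1.6853. They left open whether $(X)$ is strictly better. For unrelated machines, Im and Li [15] rounded $(X)$ within a factor of 1.8786, improving on the factor 2 of Skutella [23]. The problem on unrelated machines is APX-hard [14]. Approximation schemes are known for identical machines, for related machines, and for a fixed number of unrelated machines [1, 5].

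We determine how the strength of $(X)$ depends on $m$. Its worst-case ratio is
$$1+\Theta\Big(\frac{\log m}{m}\Big),$$
and a schedule within this factor of the LP value can be computed deterministically in polynomial time. The guarantee does not depend on the number of jobs, the number of types, or the size of the data. We also show that no other relaxation or algorithm running in polynomial time does essentially better. For every sufficiently large fixed $m$, it is NP-hard to approximate the problem within $1+\Omega(\log m/m)$. Both lower bounds use type-dependent release dates, and in the hardness result the number of types is part of the input.

On $m$ identical machines, the ratio of the preemptive relaxation is at least $16/13$ for every $m$. Hence the question of Goemans et al. has an affirmative answer on sufficiently many machines: one relaxation is asymptotically exact and the other is not. We do not settle it for one machine, but we show that their lower bound $e/(e-1)$ holds for $(X)$ as well.

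The rounding step does not depend on the objective. For arbitrary costs of the starting times, it converts any solution of $(X)$ into a schedule of no greater cost on $m_i + O(\log n)$ machines of each type $i$. This covers weighted flow time, weighted tardiness and deadlines, although solving $(X)$ takes pseudo-polynomial time in general. Randomized rounding [22] gives $O(\sqrt{m_i\log n}+\log n)$ extra machines.

An important special case is *machine minimization*, in which all jobs must be scheduled on as few identical machines as possible. Each job has either a time window or an explicit list of admissible intervals. Earlier work has concentrated on multiplicative guarantees [6, 19, 26] and multiplicative hardness [7]. For both versions we obtain additive error $O(\log n)$ in polynomial time, and for the second we prove a matching hardness result. When all windows coincide, the problem is bin packing and $(X)$ is the arc-flow model [25]. There, Hoberg and Rothvoss [13] obtained additive error $O(\log \mathrm{OPT})$ by discrepancy methods, improving on Karmarkar and Karp [17]; see [8, 20] for recent lower bounds. Our argument does not improve their bound. It gives a short deterministic proof of the bound $O(\log n)$ and extends it to arbitrary windows. Table 1 collects the results.

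| Setting | Upper bound | Lower bound |
|---|---|---|
| One machine | 1.6853 [12] | $e/(e-1)$ |
| Unrelated machines | 1.8786 [15] | $e/(e-1)$ |
| $m \ge 2$ identical machines | $1+O(\log m/m)$ | $1+1/(2m+1)$ |
| At least $m$ machines of each type, $m$ large | $1+O(\log m/m)$ | $1+\Omega(\log m/m)$ |
| Arbitrary costs: extra machines per type | $O(\log n)$ | $\Omega(\log n)$ |

Table 1: The quality of relaxation $(X)$. The first four rows bound its worst-case ratio for $\sum w_jC_j$. Entries without a reference are proved in this paper. The last two lower bounds apply to every polynomial-time algorithm unless P = NP.

The main observation is that, within one type, we need not decide which machine receives a job until the end. It suffices to control the number of jobs in process. This is the number of jobs started minus the number completed, so only prefix sums in two orderings matter. Such sums can be rounded with logarithmic error by linear algebra in the style of Beck and Fiala [3]. This was done for permutations by Bohus [4], for bin packing patterns by Karmarkar and Karp [17] and by Eisenbrand, Pálvölgyi and Rothvoß [10], and for preemptive flow time by Bansal and Kulkarni [2]. We need a local version, in which the error depends on the length of each ordering but not on the number of orderings. For completion times, this reduces the number of extra machines from $O(\log n)$ to $O(\log m)$. We then remove them by list scheduling in order of completion times, a device of Phillips, Stein and Wein [21].

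Our lower bounds use a walk down a tree of nested intervals, as does the integrality gap example of Chuzhoy, Guha, Khanna and Naor [6]. We turn the tree into a gadget with two feasible states, in which every placement of a job has the same completion time.

The results on completion times are asymptotic in $m$. We have not optimized the constants, and for small $m$ the guarantee of [15] is better than ours.

The paper is organized as follows. Section 2.1 defines $(X)$, and Section 2.2 proves the rounding theorem. Section 2.3 applies it to arbitrary costs. Section 2.4 gives a linear program of polynomial size for weighted completion times. In Sections 3.1 and 3.2 we convert its solution into a schedule. Section 3.3 contains the matching lower bounds, and Section 3.4 gives examples on identical machines. Section 4 lists open questions. Throughout, $\log$ denotes the logarithm to base 2.

## 2 Relaxations

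In this section we describe the time-indexed relaxation, show how to round it, and derive a compact version of it.

### 2.1 Time-Indexed Relaxation

Let $T := \max_{i,j} r_{ij} + \sum_j \max_i p_{ij}$, where the maxima range over pairs with $p_{ij}<\infty$. Some optimal schedule has integral starting times and ends by time $T$. For each type $i$, job $j$ and integer $s$ with $r_{ij} \le s \le T-p_{ij}$, the variable $x_{ijs}$ indicates that $j$ occupies a machine of type $i$ during $[s, s+p_{ij})$.

$$
(X)\qquad
\begin{aligned}
Z_X = \min\ & \sum_{i,j,s} w_j (s+p_{ij})\, x_{ijs} \\
\text{subject to } & \sum_{i,s} x_{ijs} = 1 && \text{for all } j,\\
& \sum_{j,s\,:\; s \le t < s+p_{ij}} x_{ijs} \le m_i && \text{for all } i \text{ and } t,\\
& x \ge 0 .
\end{aligned}
$$

The *load* of a weighted family of half-open intervals at time $t$ is the total weight of the intervals containing $t$. If interval $[a_e,b_e)$ has weight $x_e$, the load equals
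$$\sum_{e\,:\,a_e \le t} x_e \;-\; \sum_{e\,:\,b_e \le t} x_e . \tag{1}$$
For unit weights, the following well-known fact shows that only the load matters.

**Lemma 2.1.** *A finite family of intervals whose load never exceeds the integer $\mu$ can be assigned to $\mu$ machines without overlap.*

*Proof.* Take the intervals in order of their left endpoints. When an interval is reached, at most $\mu-1$ of its predecessors contain its left endpoint, so some machine is free. □

### 2.2 Rounding along Lists

Let $E$ be a finite set of *options*, partitioned into sets $E_1,\dots,E_n$, one for each job. Option $e$ has a rational cost $c_e$ and a rational *width* $\omega_e\in[0,1]$. A *fractional selection* is a vector $x\in[0,1]^E$ with $\sum_{e\in E_j}x_e=1$ for all $j$. A *selection* is an integral such vector.

A *list* of length $\lambda$ is a sequence $(G_1,\dots,G_\lambda)$ of pairwise disjoint, possibly empty, subsets of $E$. Its *prefixes* are the sets $P_t := G_1\cup\dots\cup G_t$ for $0\le t\le\lambda$. Put
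$$\Delta(\lambda) := 4\lceil\log\lambda\rceil+4 .$$

**Theorem 2.2.** *Consider any finite number of lists of length at most $\lambda$, such that each option occurs in at most two of them. Given a rational fractional selection $x$, one can find in polynomial time a selection $z$ with $\sum_e c_ez_e\le\sum_e c_ex_e$ and*
$$\Big|\sum_{e\in P}\omega_e(z_e-x_e)\Big|\le\Delta(\lambda)\qquad\text{for every prefix $P$ of every list.}$$

*Proof.* Pad each list with empty sets to length $2^h$, where $h=\lceil\log\lambda\rceil$. Each list has *positions* $0,1,\dots,2^h$. The *rank* of a position $t>0$ is the exponent of the largest power of two dividing $t$. Position 0 has rank $h+1$. The *error* of a vector $z$ at position $t$ is $\sum_{e\in P_t}\omega_e(z_e-x_e)$.

We maintain a fractional selection $z$, initially $x$, and a set of *active* positions, initially all of them. If $t<t'$ are consecutive active positions of a list, we call $P_{t'}\setminus P_t$ a *segment* with ends $t$ and $t'$. We repeat the following steps.

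> i) Consider the polytope of fractional selections that agree with $z$ on its integral coordinates and have error zero at all active positions. Replace $z$ by a vertex of minimum cost. Stop if $z$ is integral.
>
> ii) Choose a segment containing at most four options with fractional value. Deactivate its end of lower rank, and call the other end the *partner* of the deactivated position.

We first check that the ends of a segment have different ranks. We claim that every position strictly between two consecutive active positions has lower rank than at least one of the two. This suffices, because between two positions of equal rank there is one of higher rank. Initially the claim is vacuous. When a position is deactivated and two segments merge, its partner is an end of the merged segment and has higher rank. Thus the claim is preserved. Note also that position 0 always stays active.

Next we check that the segment required in step ii) exists. Suppose that $z$ has $F>0$ fractional coordinates and that every segment contains at least five of them. Each option lies in at most two segments, so there are at most $2F/5$ segments. This is also the number of active positions other than 0. A job with a fractional option has at least two, so there are at most $F/2$ such jobs. The $F$ fractional coordinates are therefore subject to at most $9F/10$ equations. This is impossible at a vertex.

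Every iteration except the last deactivates a position, and the cost never increases. The linear programs are defined by the input data and by fixed values 0 and 1. Hence the procedure returns a selection in polynomial time.

It remains to bound the errors. When a position is deactivated, both it and its partner have error zero. At most four variables between them can still change, so their final errors differ by at most 4. Start at any position and pass to partners until reaching a position that is active at the end. The rank increases in each step, so there are at most $h+1$ steps. The error is thus at most $4(h+1)$ in absolute value. □

### 2.3 Consequences for Arbitrary Objectives

In this subsection the objective of $(X)$ is replaced by $\sum c_{ijs}x_{ijs}$ with arbitrary rational costs. The horizon $T$ is arbitrary as well. Variables may be deleted, for example to express deadlines.

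**Theorem 2.3.** *For every rational feasible solution $x$ of $(X)$ there is a schedule of no greater cost that uses at most $m_i+8\lceil\log n\rceil+12$ machines of each type $i$. It uses only triples $(i,j,s)$ in the support of $x$, and it can be computed in time polynomial in the encoding length of these triples, their data and their values.*

*Proof.* The options are the triples in the support of $x$, all of width 1. Fix a type and sort its options by starting time. Let $\sigma_e$ be the total $x$-value of the options up to and including $e$, and put $e$ into $G_{\lceil\sigma_e\rceil}$. This gives a list of length at most $n$ in which each set $G_t$ has $x$-value less than 2. Form a second list in the same way by sorting on completion times. Do this for all types, and let $z$ be the selection from Theorem 2.2.

Let $S$ be an initial part of one of the sorted orders. Then $P_{t-1}\subseteq S\subseteq P_t$ for some $t$. Writing $x(S)$ for $\sum_{e\in S}x_e$, we get
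$$z(S)\le z(P_t)\le x(P_t)+\Delta(n)\le x(S)+\Delta(n)+2 .$$
Comparison with $P_{t-1}$ gives $z(S)\ge x(S)-\Delta(n)-2$. By (1), the load of each type rises by at most $2\Delta(n)+4$ at any time. Lemma 2.1 completes the proof. □

**Corollary 2.4.** *Machine minimization, with time windows or with explicit lists of intervals, has a deterministic polynomial-time algorithm that uses at most $\mathrm{OPT}+8\lceil\log n\rceil+13$ machines.*

*Proof.* For explicit lists, use one variable per interval and one load constraint per left endpoint. This linear program has polynomial size. We solve it for the least feasible number of machines. The proof of Theorem 2.3 applies even if the intervals of a job have different lengths.

For time windows, call a set of at most $n$ disjoint intervals a *chain* if each is labelled with a job for which it is an admissible execution interval. Labels may repeat. Consider the covering LP that assigns nonnegative values of minimum sum to the chains, so that every job is covered at least once, counting multiplicities. Its value is at most $\mathrm{OPT}\le n$.

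The pricing problem asks for a chain of maximum profit, given nonnegative job profits. It has a fully polynomial approximation scheme. Round the profits down to multiples of $\eta/n$ times the largest profit. For each number of intervals and each rounded total profit, compute the earliest end of a chain by dynamic programming, appending one job as early as possible in each step. This loses a factor of at most $1-\eta$.

A fully polynomial approximation scheme for the pricing problem yields one for the covering LP, with solutions of polynomial support [16, 17]. With accuracy $1/n$ we obtain a cover of value at most $\mathrm{OPT}+1$. Give each labelled interval the total value of the chains containing it, and scale each job down to total value 1. The load is at most $\mathrm{OPT}+1$, and Theorem 2.3 applies. □

### 2.4 A Linear Program of Polynomial Size

We return to weighted completion times. If $m\ge n$, every job can start at its release date on a type minimizing $r_{ij}+p_{ij}$, and this schedule has cost $Z_X$. So assume $2\le m<n$. We may also assume $m_i\le n$, since loads never exceed $n$.

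Let $q:=4m$ and $\varepsilon:=1/q\le 1/8$. The *grid points* are the integer powers of $1+\varepsilon^3$. Let $\beta:=(1+\varepsilon^3)^{q^2}$, so that
$$1+\varepsilon\le\beta\le1+2\varepsilon .$$
The *cells* are the intervals $[\beta^u,\beta^{u+1})$ with $u\in\mathbb Z$. Job $j$ has two kinds of options on type $i$.

- A *long option* is an interval $[a,b)$ between grid points such that $a\ge\max\{r_{ij},\varepsilon b\}$, $\;b\le T$ and $b-a\ge(1-3\varepsilon)p_{ij}$.
- A *short option* is a cell $[a,b)$ such that $b>r_{ij}$, $\;a<T$ and $p_{ij}\le2\varepsilon^2b$.

For an option $e$ we write $[a_e,b_e)$ for its interval and $p_e$ for the corresponding processing time. For a fractional selection $y$, let $L_i^y(t)$ be the load of the long options of type $i$. For a cell $Q$, let $V_i^y(Q)$ be the sum of $p_ey_e$ over the short options of type $i$ with interval $Q$. We minimize over fractional selections $y$:

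$$
(Y)\qquad
\begin{aligned}
Z_Y=\min\ &\sum_j\sum_{e\in E_j}w_jb_e\,y_e\\
\text{subject to } & L_i^y(t)\le m_i&&\text{for all } i\text{ and }t,\\
&\int_Q L_i^y(t)\,dt+V_i^y(Q)\le m_i|Q|&&\text{for all } i\text{ and all cells }Q.
\end{aligned}
$$

All endpoints of options lie in $[\varepsilon/2,2T]$. This range contains $O(q^3\log(qT))$ grid points, each of polynomial encoding length. Hence $(Y)$ has polynomial size.

**Lemma 2.5.** $Z_Y\le(1+2\varepsilon)Z_X$.

*Proof.* We transfer the value of each variable $x_{ijs}$ of an optimal solution of $(X)$ to options of job $j$ on type $i$. Write $p=p_{ij}$ and $C=s+p$.

Suppose first that $p\ge\varepsilon^2C$. Let $a$ be the first grid point at or after $\max\{s,\varepsilon C\}$, and let $b$ be the last grid point at or before $C$. Each rounding moves the point by at most $\varepsilon^3C\le\varepsilon p$. Moreover, $\varepsilon C\le s+\varepsilon p$. Thus $a\le s+2\varepsilon p$ and $b\ge C-\varepsilon p$. It follows that $[a,b)$ is a long option contained in $[s,C)$. It receives the value $x_{ijs}$.

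Suppose now that $p<\varepsilon^2C$, so that $p<2\varepsilon^2s$. Every cell $Q=[a,b)$ meeting $[s,C)$ satisfies $b>s$ and $a<C$. It is therefore a short option, and $b\le(1+2\varepsilon)C$. It receives the value $x_{ijs}\,|Q\cap[s,C)|/p$.

The resulting vector $y$ is a fractional selection of cost at most $(1+2\varepsilon)Z_X$. The load $L_i^y$ is at most the load of the variables in the first case. The volume $V_i^y(Q)$ is the integral over $Q$ of the load of the variables in the second case. Both constraints of $(Y)$ now follow from the load constraint of $(X)$. □

## 3 Near-Optimal Schedules and Lower Bounds

We convert an optimal solution of $(Y)$ into a schedule in two stages. The first uses $O(\log m)$ extra machines of each type, and the second removes them. We then show that the resulting loss cannot be avoided.

### 3.1 Completion times with a few extra machines

Let $D:=5\Delta(q^5)$, which is $O(\log m)$.

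**Lemma 3.1.** *One can compute in polynomial time a selection $z$ of cost at most $Z_Y$ that satisfies the constraints of $(Y)$ with $m_i+D$ in place of $m_i$.*

*Proof.* For a type $i$ and an integer $u$, let class $(i,u)$ consist of the long options of type $i$ with $q^u\le b_e<q^{u+1}$. Since $a_e\ge\varepsilon b_e$, all endpoints in this class lie in $[q^{u-1},q^{u+1})$. The number of grid points in this range is at most
$$1+\frac{2\ln q}{\ln(1+\varepsilon^3)}\le1+4q^3\ln q\le q^5 .$$
For each nonempty class we form two lists. One groups its options by left endpoint and the other by right endpoint, both in increasing order. Long options have width 1.

For each type and each cell $Q=[a,b)$, the corresponding short options form a list of length 1. They have width $p_e/|Q|$. This is at most 1, because $|Q|\ge\varepsilon b/(1+\varepsilon)\ge2\varepsilon^2b$.

Apply Theorem 2.2 to an optimal solution $y$ of $(Y)$, and write $\Delta=\Delta(q^5)$. By (1), the load of each class changes by at most $2\Delta$. A time $t$ lies in the ranges of at most two classes of a type, so $L_i^z(t)\le L_i^y(t)+4\Delta$. Finally, $V_i^z(Q)\le V_i^y(Q)+\Delta|Q|$. □

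Let $[a_j,b_j)$ be the interval of the option that $z$ selects for job $j$. We call $j$ long or short according to this option. Its *home cell* is the cell containing $a_j$. For each type $i$ we build a schedule on $m_i+D$ machines as follows.

> i) Assign the intervals of the long jobs to the machines by Lemma 2.1. The *free time* of a machine in a cell is the length of the part of the cell not covered by its intervals.
>
> ii) For each cell, distribute its short jobs by visiting the machines in turn. Give jobs to the current machine as long as the processing time it has received in this cell is strictly less than its free time.
>
> iii) On each machine, order the jobs by home cell. Within a home cell, put the short jobs first, followed by the long jobs in order of their left endpoints. Run the jobs in this order, each as early as its release date allows.

The total free time in a cell $Q$ is at least $V_i^z(Q)$, so step ii) assigns all short jobs. In a cell $[a,b)$, a machine receives at most its free time plus $2\varepsilon^2b$. If it has no free time there, it receives nothing.

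**Lemma 3.2.** *In this schedule, $C_j\le(1+10\varepsilon)(1+2\varepsilon)\,b_j$ for every job $j$.*

*Proof.* On the machine of $j$, let $j'$ be the last job up to and including $j$ that starts at its release date. The machine is busy from that time until $C_j$. We refer to the jobs from $j'$ to $j$ as the *block*. Let $[u',v')$ and $[u,v)$ be the home cells of $j'$ and $j$, and put $\bar b:=\max\{v,b_j\}$. The release date of $j'$ is less than $v'$. Since $u<b_j$, we also have $\bar b\le(1+2\varepsilon)b_j$.

The intervals of the long jobs in the block are disjoint, and we claim that they lie in $[u',\bar b)$. If $j$ is long, this is clear from the order. If $j$ is short, these intervals begin before $u$. The machine has free time in $[u,v)$, so they end before $v$. The processing time of each long job is at most the length of its interval divided by $1-3\varepsilon$.

The short jobs in the block belong to cells in $[u',v)$. Their total processing time exceeds the free time in these cells by at most
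$$2\varepsilon^2v\,(1+\beta^{-1}+\beta^{-2}+\cdots)\le2\varepsilon(1+\varepsilon)\bar b .$$
The long intervals and the free time together have length at most $\bar b-u'$. Therefore
$$
C_j\le v'+\frac{\bar b-u'}{1-3\varepsilon}+2\varepsilon(1+\varepsilon)\bar b
\le(v'-u')+\frac{\bar b}{1-3\varepsilon}+2\varepsilon(1+\varepsilon)\bar b .
$$
Since $v'-u'\le2\varepsilon\bar b$ and $\varepsilon\le1/8$, the right-hand side is at most $(1+10\varepsilon)\bar b$. □

### 3.2 The approximation guarantee

We can now state the main upper bound.

**Theorem 3.3.** *There is a deterministic polynomial-time algorithm that, for every instance with at least $m\ge2$ machines of each type, finds a schedule on the given machines with*
$$\sum_jw_jC_j\le\Big(1+O\Big(\frac{\log m}{m}\Big)\Big)Z_X .$$
*The implied constant is absolute.*

The proof needs one more fact, which bounds the cost of giving up a machine.

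**Lemma 3.4.** *A schedule on $\mu\ge2$ identical machines can be converted in polynomial time into a schedule on $\mu-1$ machines whose total weighted completion time is at most $1+4/\mu$ times as large.*

*Proof of Lemma 3.4.* Choose the two machines that contribute least to the objective. Together they contribute at most a fraction $2/\mu$ of it. Run their jobs on one machine, as early as possible and in order of their old completion times $C_j$. The jobs up to and including $j$ are all released by time $C_j$, and their total processing time is at most $2C_j$. Hence $j$ now completes by time $3C_j$. □

*Proof of Theorem 3.3.* The case $m\ge n$ was treated in Section 2.4. Otherwise, Lemmas 2.5, 3.1 and 3.2 give a schedule on $m_i+D$ machines of each type $i$ whose cost is at most
$$(1+10\varepsilon)(1+2\varepsilon)^2Z_X\le e^{14\varepsilon}Z_X\le e^{4/m}Z_X .$$
Apply Lemma 3.4 to each type $D$ times. This multiplies the contribution of each type by at most $(1+4/m)^D$. The final cost is thus at most $e^{4(D+1)/m}Z_X$. The exponent is $O(\log m/m)$, and in particular it is bounded for $m\ge2$. The theorem follows. □

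### 3.3 A matching lower bound

This subsection is devoted to the following theorem.

**Theorem 3.5.** *There is a constant $\gamma>0$ such that the following holds for every fixed $m\ge2^{30}$, for instances with type-dependent release dates and exactly $m$ machines of each type.*

(i) *Some instance with twelve types has optimal value at least $(1+\gamma\log m/m)Z_X$.*

(ii) *If the number of types is part of the input, it is NP-hard to approximate the optimal value within a factor of $1+\gamma\log m/m$.*

We start from a formula in conjunctive normal form with $\nu$ variables. Each clause has three literals on distinct variables, and each variable occurs in at least one and at most eight clauses. For an integer $h\ge1$, put
$$k:=8h\qquad\text{and}\qquad U:=22\cdot2^k .$$
Divide $[U,2U)$ into 22 *slots* of length $2^k$. A clause shares a variable with at most 21 others. We can therefore greedily assign a slot to each clause so that clauses sharing a variable have different slots.

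A *dyadic interval* is an interval $[a2^l,(a+1)2^l)\subseteq[U,2U)$ with integers $a$ and $1\le l\le k$. Each integer $t\in[U,2U)$ lies in exactly $k$ dyadic intervals. Let $\rho(t)$ be the number of these that contain $t$ in their right half.

There are two machine types $A_\ell$ and $B_\ell$ for every literal $\ell$. We specify a job by its *placements*, each consisting of a type and an interval. The left endpoint and the length of the interval are the release date and the processing time of the job on that type. On all other types its processing time is infinite. There are four kinds of *core jobs*.

- **Tree jobs.** For each literal $\ell$ and dyadic interval $I$, one job can be placed on $A_\ell$ during $I$, or on $B_\ell$ during the right half of $I$.
- **Variable jobs.** For each variable $v$, there are $k$ jobs that can be placed on $A_v$ or on $A_{\neg v}$ during $[U,2U)$.
- **Clause jobs.** For each clause, there are $3h$ jobs that can be placed during its slot on $B_\ell$, for any of its three literals $\ell$.
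- **Unit jobs.** For each literal $\ell$ and integer $t\in[U,2U)$, there are $k-\max\{\rho(t),3h\}$ jobs whose only placement is on $B_\ell$ during $[t,t+1)$.

All placements of a job $j$ have the same right endpoint, which we denote by $d_j$. Each literal has fewer than $U$ tree jobs and at most $kU$ unit jobs. There are $k\nu$ variable jobs and at most $k\nu$ clause jobs. The number of core jobs is thus at most
$$2\nu(k+2)U . \tag{2}$$

**Lemma 3.6.** *The core jobs have the following properties.*

(a) *They can be placed fractionally so that every type has load at most $k$.*

(b) *If the formula is satisfiable, they can be placed integrally so that every type has load at most $k$.*

(c) *Every integral placement determines a truth assignment such that each unsatisfied clause has a literal $\ell$ for which $A_\ell$ or $B_\ell$ has load at least $k+h$ at some time.*

*Proof of Lemma 3.6.* (a) Spread every job uniformly over its placements. The load of $A_\ell$ is $k/2+k/2$. Clauses containing $\ell$ have different slots, so the load of $B_\ell$ at time $t$ is at most
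$$\rho(t)/2+h+k-\max\{\rho(t),3h\}\le k .$$

(b) Fix a satisfying assignment. If $\ell$ is true, put its tree jobs on $A_\ell$. If $\ell$ is false, put its tree jobs on $B_\ell$ and the jobs of its variable on $A_\ell$. Put the jobs of each clause on $B_\ell$ for one of its true literals $\ell$. Every $A_\ell$ then has load $k$. Apart from the unit jobs, $B_\ell$ has load $\rho(t)$ if $\ell$ is false and at most $3h$ if $\ell$ is true.

(c) For each variable, choose a literal $\ell$ such that $A_\ell$ receives at least $k/2=4h$ variable jobs, and declare it false. Consider an unsatisfied clause. For one of its literals $\ell$, at least $h$ of its jobs are on $B_\ell$. Since $\ell$ is false, at least $4h$ variable jobs are on $A_\ell$.

We walk down the dyadic intervals, starting with the slot of the clause. If the tree job for $\ell$ and the current interval is on $A_\ell$, we move to the left half. Otherwise we move to the right half. After $k$ steps we reach an interval $[t,t+1)$, and exactly $\rho(t)$ of the steps went right. At time $t$, the tree jobs therefore contribute $k-\rho(t)$ to the load of $A_\ell$ and $\rho(t)$ to the load of $B_\ell$.

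If $\rho(t)\le3h$, the load of $A_\ell$ is at least $4h+k-3h=k+h$. Otherwise there are $k-\rho(t)$ unit jobs at time $t$, and the load of $B_\ell$ is at least $h+\rho(t)+k-\rho(t)=k+h$. □

*Proof of Theorem 3.5.* Let $h:=\lfloor(\log m)/30\rfloor$, which is at least $(\log m)/60$. Then
$$h(k+2)U^2=484\,h(8h+2)\,2^{16h}\le2^{30h}\le m . \tag{3}$$
Give each core job weight $hU$. To each type, add $m-k$ *ballast jobs* of weight 1, whose only placement is on that type during $[0,2U)$.

Let $Z_0:=\sum_jw_jd_j$. No job can complete before $d_j$, so Lemma 3.6(a) gives $Z_X=Z_0$. If the formula is satisfiable, Lemmas 3.6(b) and 2.1 show that the optimal value is $Z_0$ as well. By (2) and (3), the core jobs have total weight at most $2\nu m$. The ballast jobs have total weight at most $4\nu m$. Hence
$$Z_0\le12\,\nu mU . \tag{4}$$

Now suppose that every truth assignment leaves at least a fraction $\delta$ of the clauses unsatisfied. Take an optimal schedule with integral starting times. Its assignment of core jobs to types determines an integral placement. Call a type *overloaded* if this placement has load at least $k+h$ on it at some time. There are at least $\nu/3$ clauses, and a literal occurs in at most eight of them. By Lemma 3.6(c), at least $\delta\nu/24$ types are overloaded.

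We claim that $\sum_j w_j(C_j-d_j)\ge hU$, where the sum ranges over the jobs of an overloaded type. If one of its core jobs completes after $d_j$, this is immediate. Otherwise, at least $k+h$ core jobs are running at some time $t\in[U,2U)$. At least $h$ ballast jobs are then not running at time $t$. They have length $2U$, so they cannot have finished. Each therefore starts after $t\ge U$ and contributes at least $U$. This proves the claim.

Together with (4), the claim shows that the optimal value is at least
$$Z_0+\frac{\delta\nu hU}{24}\ge\Big(1+\frac{\delta h}{288\,m}\Big)Z_0 .$$

For (i), use the formula consisting of all eight clauses on three variables. It gives twelve types, and $\delta=1/8$.

For (ii), we use the following result of Feige [11]. There is a constant $\delta>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment leaves at least a fraction $\delta$ of the clauses unsatisfied. This holds even if each clause has three literals on distinct variables and each variable occurs in exactly five clauses. Our construction takes polynomial time, so both statements hold for a sufficiently small $\gamma$. □

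The same construction shows that the number of extra machines in Section 2.3 has the right order.

**Corollary 3.7.** *Unless P = NP, no polynomial-time algorithm can meet all deadlines of every feasible instance with type-dependent release dates using fewer than $(\log n)/32$ extra machines of each type. Likewise, no polynomial-time algorithm for machine minimization with explicit lists of intervals always has additive error less than $(\log n)/32$.*

*Proof.* Take $h:=\lceil\log\nu\rceil$ and use only the core jobs, with deadlines $d_j$. By (2) and the first inequality in (3), there are $n\le2^{32h}$ jobs, and this is polynomial in $\nu$. If the formula is satisfiable, $k$ machines of each type suffice. Otherwise some type needs $k+h$ machines, by Lemma 3.6(c). For the second statement, translate the intervals of different types into disjoint parts of a single time axis. □

### 3.4 Bad instances on identical machines

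We close with three examples that have only one type. On $m$ identical machines, the preemptive time-indexed relaxation has variables $y_{jt}\in[0,1]$ for integers $t\ge r_j$. Its constraints are $\sum_ty_{jt}=p_j$ and $\sum_jy_{jt}\le m$. It charges job $j$ the completion time $\frac12p_j+\frac1{p_j}\sum_t(t+\frac12)y_{jt}$. Theorem 3.3 has no counterpart for this relaxation.

**Proposition 3.8.** *For every $m$, the preemptive time-indexed relaxation has worst-case ratio at least $16/13$ on $m$ identical machines.*

*Proof.* Take $m$ jobs with $(r_j,p_j,w_j)=(0,2,1)$ and $m$ jobs with $(r_j,p_j,w_j)=(1,1,2)$. Process the former during $[0,1)\cup[2,3)$ and the latter during $[1,2)$. This has LP cost $\frac52m+4m=\frac{13}2m$.

In a non-preemptive schedule, no job completes before time 2. A job that is not first on its machine thus costs at least 4 if it is of the first kind, and at least 6 if it is of the second. Being first saves at most 2 on these bounds. The total cost is at least $10m-2m=8m$. □

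Relaxation $(X)$ can imitate preemption by very short jobs. It postpones a small fraction of a long job and spreads each short job thinly over the capacity this frees. We apply this idea to the instances of Goemans et al. Im and Li [15] use similar fractional solutions on unrelated machines, where they also prove a lower bound of $e/(e-1)$ for independent rounding.

**Proposition 3.9.** *The worst-case ratio of $(X)$ is at least $e/(e-1)$ on one machine, and at least $1+1/(2m+1)$ on $m$ identical machines.*

*Proof.* Consider an instance with $m$ jobs of integer length $p$ released at time 0, and one job of length zero released at each of the times $1,\dots,p-1$. A job of length zero may not interrupt another job. For a large integer $K$, multiply all times by $K^2$ and replace the zero lengths by 1. Add a unit job of weight zero released at time $2pK^2$, so that the horizon is long enough. The optimal value is at least $K^2$ times the original one.

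In $(X)$, start one long job at time 0 with value $1-1/K$, and at time $pK^2$ with value $1/K$. Start the other long jobs at time 0 and the added job at its release date. Start each remaining unit job with value $1/K$ at each of its first $K$ admissible times. This solution is feasible. In terms of the original data, its cost is at most $(1+1/K)K^2\sum_jw_j(r_j+p_j)$. Letting $K\to\infty$, we see that the ratio of $(X)$ is at least the original optimal value divided by $\sum_jw_j(r_j+p_j)$.

For $m=1$, Goemans et al. [12, Section 3.6] give weights for which these two quantities tend to $e$ and $e-1$ as $p\to\infty$.

For general $m$, take $p=2$ and unit weights, so that $\sum_jw_j(r_j+p_j)=2m+1$. Either the job of length zero waits until time 2, or some long job starts at time 1 or later. The optimal value is therefore at least $2m+2$. □

The last example is a variant of the nested construction in [6]. It shows that the bound in Theorem 2.3 has the right order even for time windows on identical machines.

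**Proposition 3.10.** *For infinitely many $n$ there is an instance with $n$ jobs and time windows for which $(X)$ is feasible on $m$ identical machines, but every schedule needs more than $m+\frac14\log n$ machines.*

*Proof.* Let $k=2m$. Divide $[0,4^k)$ recursively into quarters. For each resulting interval $I$ of length at least 4, including $[0,4^k)$ itself, create a job with window $I$ and length $|I|/2$. Then $n<4^k$. Placing each job in the two halves of its window with value $1/2$ each gives load $m$.

In a schedule, each job covers one of the four quarters of its window entirely. Passing to this quarter $k$ times leads to a time at which $k$ jobs are running. Finally, $k-m=k/2>\frac14\log n$. □

## 4 Conclusion

With at least $m$ machines of each type and type-dependent release dates, the time-indexed relaxation determines the approximability of the total weighted completion time for large $m$, up to a constant factor in the error term. Several questions remain.

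On identical machines, the relative error of $(X)$ lies between $1/(2m+1)$ and $O(\log m/m)$, and we do not know its order. The construction in Section 3.3 needs placements that start at different times and end at the same time. It therefore does not cover identical machines, or unrelated machines with release dates $r_j$ independent of the type.

On one machine, the worst-case ratios of both relaxations of Dyer and Wolsey lie between $e/(e-1)$ and 1.6853, by Proposition 3.9 and [12]. An upper bound of $e/(e-1)$ for the preemptive relaxation would thus imply that the two ratios are equal.

For machine minimization with time windows, Proposition 3.10 shows that additive error $o(\log n)$ would require a lower bound stronger than $(X)$. Corollary 3.7 does not rule out such an algorithm.
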